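# Matching Correlated Graphs with Unknown Edge Statistics over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typicality matching aligns two correlated $n$-vertex graphs with $l$-valued edges by comparing their joint type with the joint edge distribution, which it must be given. This paper asks how much mutual information is needed when that distribution is unknown and $l$ grows with $n$. For edge values with uniform marginals, the worst-case threshold is determined, with its leading constant, for all $2\le l\le n^3$. Not knowing the distribution is free exactly when $l=o(\sqrt{n\ln n})$. Beyond that point the threshold grows linearly in $l$, with a constant that doubles as $l$ passes $n$, and eventually grows logarithmically. The algorithm attaining the threshold accepts a labeling if the edges inside large vertex sets predict the edges leaving them. Its analysis rests on a bound for permuted graphs that does not depend on the alphabet size.

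## I. Introduction

The edges of real networks carry attributes such as topics, locations and time stamps. These range over large alphabets, and two data sets describing the same network rarely encode them in the same way. An agent who wants to de-anonymize one graph with the help of another therefore faces two unknowns: the correspondence between the vertices, and the statistical relation between the attributes. Estimating either seems to require the other.

Shirani, Garg and Erkip [1] studied graphs with $l$-valued edges and a known joint edge distribution $P$. For $P$ bounded away from zero, they gave $I(P)=\omega(\ln n/n)$ as a sufficient condition for typicality matching to label almost all vertices correctly, where $I(P)$ is the mutual information between corresponding edges. Their bounds on permuted sequences were refined in [2], [3]. Sharp thresholds for binary and Gaussian edges appear in [4]–[7]. In particular, the threshold is $2\ln n/n$ for Gaussian and dense binary graphs [6]. Over a fixed alphabet, universal methods are available for channel decoding [8], image registration [9] and database matching [10].

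Here $P$ is unknown and $l$ may grow. We find the smallest $I^*$ such that a single algorithm succeeds for every $P$ with uniform marginals and mutual information above $I^*$. Up to a factor $1+o(1)$, it is as follows.

| Alphabet size | Threshold $I^*$ |
|---|---|
| $l\ll\sqrt{n\ln n}$ | $2\ln n/n$ |
| $\sqrt{n\ln n}\ll l\ll n$ | $2\,l\sqrt{\ln n}/n^{3/2}$ |
| $n\ll l\ll n^{3/2}/\sqrt{\ln n}$ | $4\,l\sqrt{\ln n}/n^{3/2}$ |
| $n^{3/2}/\sqrt{\ln n}\ll l\le n^3$ | $\ln(l^2\ln n/n^3)$ |

The three transition windows are determined as well, and nothing further is assumed about the entries of $P$. In the last two rows there are far fewer edges than entries of $P$.

The closest earlier work is by Wang and Hu [11], on Gaussian databases with unknown covariance. They show that an unknown law is free in dimension $o(\sqrt{n\ln n})$, and they find sharp thresholds for rotated models in dimension $\Theta(\sqrt{n\ln n})$. They also compare a mixture divergence with $n\ln n$ and score a candidate by its worst subset. The function $s-\ln(1+s)$ used below appears in one of their sufficient conditions. The present result concerns graphs over finite alphabets, is minimax over all couplings with a given mutual information, and remains sharp beyond the first transition.

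Several tools are borrowed. Collision statistics and Poisson mixture priors come from uniformity testing [12], [13]. Testing with a likelihood fitted to earlier data is the idea of prequential and universal inference [14], [15]. Storing a few parameters explicitly is two-part coding [16].

Section II defines the problem, and Section III gives the bound for permuted graphs. Section IV presents the algorithm and the threshold, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Limits are taken as $n\to\infty$ with $l=l_n$, and logarithms are natural. We write

$$L=\ln n,\qquad N=\binom n2,\qquad \lambda=\frac N{l^2},\qquad h(r)=r\ln r-r+1 .$$

The elements of $[l]^2$ are called *cells*, so $\lambda$ is the average number of edges per cell. Let $\mathcal P_l$ be the set of distributions on $[l]^2$ with uniform marginals. These arise, for example, when continuous weights are binned at their quantiles. For $P\in\mathcal P_l$ put $r_c=l^2P(c)$ and $v_c=r_c-1$. Then

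$$0\le r_c\le l,\qquad \sum_c v_c=0,\qquad NI(P)=\lambda\sum_c h(r_c).$$

**Definition 1.** Let $(X_{uw},Y_{uw})$ be i.i.d. with law $P\in\mathcal P_l$, indexed by the $N$ unordered pairs in $[n]$. The *labeled graph* has vertex set $[n]$ and edge values $X_{uw}$. The *anonymized graph* has vertex set $\mathcal V$ and edge values $Y_{\sigma(a)\sigma(b)}$, where $\sigma:\mathcal V\to[n]$ is an independent uniform bijection.

**Definition 2.** A *universal matching algorithm* maps $l$ and the two graphs to a bijection $\hat\sigma:\mathcal V\to[n]$, without access to $P$. Its *error* under $P$ is the expected fraction of vertices $a$ with $\hat\sigma(a)\ne\sigma(a)$.

**Definition 3.** A sequence $(I_n)$ is *universally achievable* if some universal matching algorithm has error tending to zero uniformly over $\{P\in\mathcal P_l: I(P)\ge I_n\}$.

The success criterion is that of [1]. The order of the quantifiers is reversed: the algorithm is chosen before the distribution.

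A candidate $\hat\sigma$ corresponds to the permutation $\tau=\sigma\circ\hat\sigma^{-1}$, whose fixed points are the correctly assigned labels. The candidate places on the edge $uw$ the observable pair

$$Z^\tau_{uw}=(X_{uw},Y_{\tau(u)\tau(w)}).$$

## III. Prediction on Permuted Graphs

For derangements, the bounds of [3] have exponent $I(P)/2$ or $I(P)/3$ per symbol, with type-counting corrections of total order at least $l^2\ln n$. A sharp threshold requires avoiding both losses. We do so by scoring a labeling through prediction.

**Definition 4.** A *weight matrix* is a function $W:[l]^2\to(0,\infty)$ with $\frac1l\sum_yW(x,y)=1$ for every $x$. A *predictor* assigns a weight matrix $W[K]$ to each table of counts $K=(K_c)$. For $S\subseteq[n]$, let $K^\tau(S)$ be the table of the pairs $Z^\tau_{ab}$ with $a,b\in S$.

**Proposition 1.** Fix $\tau$, a total order $\prec$ on $[n]$, and a set $F$ such that $u\prec\tau(u)$ for all $u\in F$. For each $u\in F$, fix a predictor $W_u$ and a set $S_u$ of vertices preceding $u$. Then

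$$\mathbb E\prod_{u\in F}\prod_{w\in S_u}W_u[K^\tau(S_u)](Z^\tau_{uw})=1 .$$

*Proof.* Let $u$ be the last element of $F$. Condition on all $X_{ab}$ with $a,b\preceq u$ and all $Y_{\tau(a)\tau(b)}$ with $a,b\prec u$. This determines the factors of the earlier vertices, the table $K^\tau(S_u)$, and the values $X_{uw}$ for $w\in S_u$.

No conditioned variable has $\tau(u)$ as an index, because $\tau(u)\succ u$ and $\tau$ is injective. So the variables $Y_{\tau(u)\tau(w)}$, $w\in S_u$, are still independent and uniform. The factor of $u$ therefore has conditional mean one. Remove $u$ and repeat. ∎

**Definition 5.** An *$M$-frame* is a family $(V_i)_{i\in\mathbb Z_M}$ of disjoint subsets of $[n]$, each of size $\lfloor n/M\rfloor$. Put $S_{ij}=V_{i-1}\cup\dots\cup V_{i-j}$. Given predictors $W_1,\dots,W_{M-1}$, the *score* of a set $F\subseteq\bigcup_iV_i$ is

$$T^\tau(F)=\frac1M\sum_{i\in\mathbb Z_M}\sum_{j=1}^{M-1}\ \sum_{u\in F\cap V_i}\ \sum_{w\in S_{ij}}\ln W_j[K^\tau(S_{ij})](Z^\tau_{uw}).$$

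Let $d(\tau)$ be $n$ minus the number of cycles of $\tau$, counting fixed points as cycles.

**Theorem 1.** For every $\tau$ and $2\le M\le n$ there are an $M$-frame and a set $F$ with $|F|\ge d(\tau)-2M$ such that, for every $l$, every $P\in\mathcal P_l$, all predictors and all $t$,

$$\Pr\big(T^\tau(F)\ge t\big)\le e^{-t}.$$

Appendix A contains the proof. One vertex in each cycle of $\tau$ is left unscored, but its edges are still used for training. This matters because, over a large alphabet, the quality of a prediction depends strongly on the size of the training set.

## IV. The Predictive Matching Strategy

Let $\Lambda=\ln\ln n$ and $\gamma=L^{-1/4}$. The strategy uses a dictionary $\mathcal D$ of predictors. A member of $\mathcal D$ is specified by:

- at most $\lceil n/L\rceil$ *stored* cells $c$, each with a value $\phi_c$;
- a function $\phi$ on $\{0,\dots,N\}$ with at most $n/L$ jumps, which sets $\phi_c=\phi(K_c)$ on all other cells.

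All values are multiples of $n^{-3}$ in $[-\Lambda^2,\Lambda^2]$. The weight matrix is

$$W[K](x,y)=\frac1\Lambda+\Big(1-\frac1\Lambda\Big)\frac{e^{\phi_{xy}}}{\frac1l\sum_{y'}e^{\phi_{xy'}}}.\tag{1}$$

For $l\le n^3$ we have $|\mathcal D|=e^{O(n)}$.

Call a labeling *predictively typical* if, for some $2\le M\le\Lambda$ and some $W_1,\dots,W_{M-1}\in\mathcal D$,

$$T^\tau(F)\ge(1+\gamma)|F|L\quad\text{for every $M$-frame and every $F$ with }|F|\ge\gamma n.\tag{2}$$

The strategy outputs any predictively typical labeling, or an arbitrary labeling if there is none.

One more function is needed to state the threshold. Let

$$q(v)=\frac{h(1+v)}{v^2}=\int_0^1\frac{1-x}{1+xv}\,dx .$$

It is continuous and decreasing on $[-1,\infty)$, with $q(-1)=1$ and $q(0)=1/2$. For a probability measure $\rho$ on $[-1,\infty)$ with finite moments, and $0<\lambda<\infty$, define

$$\kappa_J(\lambda,\rho)=\Big(\int q\,d\rho\Big)^{-2}\sum_{j=0}^J\frac{\lambda^j}{(j+2)!}\Big(\int v^j\,d\rho\Big)^2,\qquad \kappa(\lambda)=\inf_\rho\kappa_\infty(\lambda,\rho).$$

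The function $\kappa$ is nondecreasing, with limits $\kappa(0)=1/2$ and $\kappa(\infty)=2$ (Appendix B).

**Theorem 2.** Let $2\le l\le n^3$ and $\lambda\to\lambda_0\in[0,\infty]$. Define $I^*>0$ by

$$\begin{cases}I^*=s\,l^2/n^2,\ \text{ where } s-\ln(1+s)=2nL/l^2, & \lambda_0=\infty,\\[3pt] I^*=\sqrt{8/\kappa(\lambda_0)}\;\,l\sqrt L/n^{3/2}, & 0<\lambda_0<\infty,\\[3pt] h(e^{I^*})=8\,l^2L/n^3, & \lambda_0=0.\end{cases}$$

For every fixed $\epsilon\in(0,1)$:

i) $(1+\epsilon)I^*$ is universally achievable, by the predictive matching strategy;

ii) $(1-\epsilon)I^*$ is not universally achievable.

Appendices C–E contain the proof. The table in Section I follows by expanding these equations.

**Remark 1.** If $P$ is known, the dictionary can be replaced by one predictor that stores every cell. Estimates (4), (5) and (7) below then show that $(2+\epsilon)L/n$ suffices when $l^2\le nL^6$, and that $O(L^2/n)$ suffices for all $l\le n^3$. By (9), $(2-\epsilon)L/n$ never suffices. Hence ignorance of $P$ is asymptotically free exactly when $l=o(\sqrt{nL})$.

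**Remark 2.** The change of constant at $l\asymp n$ reflects a change in the hardest distribution. Perturbing all cells slightly gives $l^{-2}\sum_c v_c^2\approx2I(P)$, whereas emptying a few cells gives $l^{-2}\sum_c v_c^2\approx I(P)$. For $l\ll n$, empty cells are conspicuous and the first kind is hardest. For $l\gg n$, the evidence lies in repeated cells, whose frequency is governed by $\sum_c v_c^2$, and the second kind is hardest.

**Remark 3.** The range $l\le n^3$ is essentially the whole range. If $l\gg n^3$, matching fails even when $Y$ is an unknown bijective function of $X$. This is the case $k=1$ of (10).

## V. Conclusion

We have determined how much mutual information is needed to match two marked graphs whose joint edge distribution is unknown, for every alphabet size up to $n^3$. The result assumes uniform marginals, and the algorithm uses exhaustive search. Non-uniform marginals, efficient algorithms, and the recovery of a small fraction of the vertices below the threshold are not addressed.

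## Appendix

### A. Proof of Theorem 1

List the vertices cycle by cycle, so that exactly $d(\tau)$ of them are immediately followed by their image. Cut the list into consecutive blocks $V_0,\dots,V_{M-1}$ of size $\lfloor n/M\rfloor$, leaving fewer than $M$ vertices over. Let $F$ consist of the vertices immediately followed by their image within the same block. Then $|F|\ge d(\tau)-2M$.

For $k\in\mathbb Z_M$, order the blocks as $V_k,V_{k+1},\dots,V_{k-1}$. Keep the order inside each block, and put the leftover vertices last. Every $u\in F$ precedes $\tau(u)$ in this order.

For $u\in F\cap V_i$ with $i\ne k$, take $S_u=S_{ij}$ and $W_u=W_j$, where $j=(i-k)\bmod M$. For $u\in F\cap V_k$, take $S_u=\emptyset$. The resulting product $E_k$ in Proposition 1 has mean one. Moreover

$$e^{T^\tau(F)}=\prod_kE_k^{1/M}\le\frac1M\sum_kE_k ,$$

so Markov's inequality gives the claim. ∎

### B. The Function κ

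**Lemma 1.**

a) The infimum defining $\kappa(\lambda)$ is unchanged if it is restricted to finitely supported $\rho$ with $\rho(\{0\})=0$ and $\int v^{-1}d\rho=0$.

b) Set $\kappa(0)=1/2$ and $\kappa(\infty)=2$. If $\lambda_n\to\lambda_0\in[0,\infty]$ and $\zeta>0$, there is a finite $J$ with $\inf_\rho\kappa_J(\lambda_n,\rho)\ge\kappa(\lambda_0)-\zeta$ for all large $n$.

*Proof.* a) Let $\kappa_\infty(\lambda,\rho)<\infty$. The $j$-th moment of the restriction of $\rho$ to $[-1,A]$, $A\geq1$, lies between $-1$ and $\int v^jd\rho$. By dominated convergence, compactly supported measures therefore suffice.

On $[-1,A]$ the functional $\kappa_\infty(\lambda,\cdot)$ is weakly continuous, and finitely supported measures avoiding $0$ are dense. Mixing in mass $O(\delta)$ at one of the points $\pm\delta$ cancels $\int v^{-1}d\rho$. Now let $\delta\to0$.

b) If $\lambda_0=0$, take $J=0$ and use $q\le1$.

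If $\lambda_0=\infty$, take $J=2$. Any $\rho$ with $\kappa_2(\lambda_n,\rho)\le2$ has $\int v^2d\rho=O(1/\lambda_n)$. Hence $\int q\,d\rho=1/2+o(1)$, and the term $j=0$ alone contributes $2-o(1)$.

Suppose the claim fails for some $0<\lambda_0<\infty$. Then there are $\lambda'_J\to\lambda_0$ and $\rho_J$ with $\kappa_J(\lambda'_J,\rho_J)<\kappa(\lambda_0)-\zeta$. Each fixed moment of $\rho_J$ stays bounded as $J\to\infty$. So a subsequence converges, weakly and in all moments, to some $\rho$. Fatou's lemma gives $\kappa_\infty(\lambda_0,\rho)\le\kappa(\lambda_0)-\zeta$, a contradiction. ∎

Point masses at $0$ and $-1$ give $\kappa(\lambda)\le\min\{2,(e^\lambda-1-\lambda)/\lambda^2\}$. Together with part b), this proves the limits stated in Section IV.

### C. Proof of Theorem 2, Part i)

Let $\Psi(x)=e^x-1-x$. The *gain* of a predictor in $\mathcal D$ on a table $K$ is

$$\Gamma=\sum_c\Gamma_c,\qquad \Gamma_c=\lambda\big(r_c\phi_c-e^{\phi_c}+1\big)=\lambda\big(v_c\phi_c-\Psi(\phi_c)\big).$$

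The first lemma converts gain into score.

**Lemma 2.** Fix a predictor in $\mathcal D$ and a table $K$. If $Z_1,\dots,Z_m$ are i.i.d. with law $P$, then for large $n$,

$$\Pr\Big(\sum_{i\le m}\ln W[K](Z_i)\le\Big(1-\frac1\Lambda\Big)\frac{m\Gamma}N-n\sqrt L\Big)\le e^{-n\sqrt L/\Lambda^4}.$$

*Proof.* Put $\eta=1/\Lambda$. Let $z$ be the logarithm of the last fraction in (1), evaluated at $Z_1$, so that $|z|\le2\Lambda^2$. The first coordinate of $Z_1$ is uniform, so $\ln x\le x-1$ gives $\mathbb Ez\ge\Gamma/N$.

Let $y=\ln(\eta+(1-\eta)e^z)$, and note that $|y|\le|z|$. The function $z\mapsto y-(1-\eta)z$ is convex and vanishes with its derivative at $0$. Its second derivative is at least $\eta/4$ on $[-1,1]$. Hence

$$y-(1-\eta)z\ \ge\ \frac\eta8\min\{z^2,|z|\}\ \ge\ \frac{y^2}{16\Lambda^3}.$$

With $\theta=\Lambda^{-4}$ and $n$ large, it follows that

$$e^{-\theta y}\le1-\theta y+\theta^2y^2\le1-\theta(1-\eta)z .$$

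Take expectations and apply the Chernoff bound. ∎

The second lemma, proved in Appendix D, says that enough gain can be learned.

**Lemma 3.** Suppose $I(P_n)\ge(1+\epsilon)I^*$ along a subsequence. Along a further subsequence there is a continuous $g:[0,1]\to[0,\infty)$ with $\int_0^1g>1$ and the following property. For fixed $\beta\in(0,1)$ and $\zeta>0$, let $K$ be the table of $m=(\beta+o(1))N$ independent samples from $P_n$. Then some non-random predictor in $\mathcal D$ satisfies

$$\Pr\big(\Gamma<(g(\beta)-\zeta)nL\big)\le e^{-\omega(n)}.$$

*Wrong labelings.* The number of $\tau$ with $d(\tau)=d$ is the $d$-th elementary symmetric function of $1,\dots,n-1$, which is at most $2^nn^d$. There are $e^{O(n\Lambda)}$ choices of $M$ and predictors. By Theorem 1, the probability that some $\tau$ with $d(\tau)\ge2\gamma n$ satisfies (2) is at most

$$\sum_{d\ge2\gamma n}2^nn^d\,e^{O(n\Lambda)}\,e^{-(1+\gamma)(d-2\Lambda)L}\le e^{O(n\Lambda)-2n\sqrt L}\to0.\tag{3}$$

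This bound is uniform in $P$. Every other $\tau$ moves at most $2d(\tau)<4\gamma n$ vertices.

*The correct labeling.* If part i) fails, there are $P_n$ with $I(P_n)\ge(1+\epsilon)I^*$ whose error stays bounded away from zero along a subsequence. Apply Lemma 3. Since $\int_0^12\alpha\,g(\alpha^2)\,d\alpha>1$, we can fix $M$ and $\zeta,\delta>0$ with

$$\frac2M\sum_{j=1}^{M-1}\frac jM\Big(g\big(j^2/M^2\big)-\zeta\Big)\ge1+\delta .$$

Let $W_j$ be the predictor that Lemma 3 gives for $m=\binom{j\lfloor n/M\rfloor}2$, that is, for $\beta=j^2/M^2$.

Fix a frame and a set $F$ with $|F|\ge\gamma n$. Under the correct labeling, the pairs inside $S_{ij}$ are independent of the pairs between $F\cap V_i$ and $S_{ij}$. Apply Lemma 3 to the former and Lemma 2 to the latter, for every $i$ and $j$. With probability $1-e^{-\omega(n)}$,

$$T^{\mathrm{id}}(F)\ge(1+\delta-o(1))|F|L-Mn\sqrt L\ge(1+\gamma)|F|L,$$

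where we used $|F|L\ge nL^{3/4}$.

There are at most $(2M+1)^n$ choices of the frame and $F$. So the correct labeling is predictively typical with probability tending to one. By (3), the error then tends to zero, a contradiction. ∎

### D. Proof of Lemma 3

We pass to a subsequence on which the same one of the alternatives below always holds. Implied constants may depend on $\epsilon,\beta,\zeta$. We use the standard Hoeffding and Bernstein inequalities [17, Ch. 2].

Put $\mu=m/l^2=(\beta+o(1))\lambda$. We may take the $K_c$ to be independent $\mathrm{Poi}(\mu r_c)$ variables, since conditioning their sum to equal $m$ multiplies probabilities by $O(n)$. We may also ignore rounding to multiples of $n^{-3}$, which changes $\Gamma$ by $o(1)$.

**Heavy cells.** Let $\Delta_c=\lambda(\sqrt{r_c}-1)^2$. Call $c$ *heavy* if $\Delta_c>L^3$, and *light* otherwise.

Suppose $e^{\phi_c}$ is $r_c$ clipped to $[1/2,2]$. Then $\Gamma_c/\lambda$ equals $\frac12-r_c\ln2$, $h(r_c)$ or $r_c\ln2-1$, according as $r_c$ lies below, in or above that interval. In each case

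$$\Gamma_c\ge\Delta_c/7.\tag{4}$$

If the heavy cells have $\sum\Delta_c\ge nL^2$, then so does some set of at most $\lceil n/L\rceil$ of them. Store that set with these values and take $\phi\equiv0$. The lemma then holds with $g\equiv2$.

Assume from now on that the heavy cells have $\sum\Delta_c<nL^2$. There are fewer than $n/L$ of them, so we can store them all. Their stored value is $0$ unless stated otherwise.

Using $h(r)\le(r-1)^2$ for $r\le4$ and $h(r)\le r\ln r$ for $4<r\le n^3$, we get

$$\lambda h(r_c)\le12L\,\Delta_c.\tag{5}$$

Thus the heavy cells contribute $O(nL^3)$ to $NI(P)$. The definition of $I^*$ gives $NI^*=\Omega(\min\{l\sqrt{nL},N\})$. Writing $\sum'$ for a sum over light cells, we obtain

$$I':=l^{-2}\sum\nolimits'h(r_c)\ge(1+\epsilon/2)I^*\qquad\text{if }l^2>nL^6.\tag{6}$$

**Case 1: $\lambda\ge L^{10}$.** If $l^2\le nL^6$, then $\Delta_c\le nL^2$ gives $r_c=O(L^8)$ for every cell. The value $\phi_c=\ln\max\{r_c,1/L\}$ is then allowed, and it gives

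$$\Gamma_c\ge(1-o(1))\lambda h(r_c).\tag{7}$$

In this range we use it on the heavy cells. If $l^2\le n/L$, we store it on every cell. Since $s\ge2nL/l^2$, the lemma then holds with $g\equiv1+\epsilon/2$.

Now assume $l^2>n/L$, so that $\mu\le nL$. Let $b=\beta s/(1+\beta s)$, and define

$$\phi(k)=b\cdot\big(k/\mu-1\ \text{ clipped to }[-\mu^{-1/4},\mu^{-1/4}]\big).$$

This function has $O(\mu^{3/4})=o(n/L)$ jumps.

On light cells, $|v_c|=O(L^{3/2}\lambda^{-1/2})=o(\mu^{-1/4})$. Write $\phi(K_c)=b(v_c+\xi_c)$. Then $\xi_c$ is $K_c/\mu-r_c$ clipped at $\pm(1+o(1))\mu^{-1/4}$. Poisson tail bounds give

$$\mathbb E\xi_c^2\le r_c/\mu,\qquad |\mathbb E\xi_c|\le e^{-L^4},\qquad \Pr(|\xi_c|>x)\le2e^{-\mu x^2/3}\ \text{ for all }x>0.$$

Let $A=\lambda\sum'v_c^2=(2+o(1))NI'$. Since $\phi=o(1)$ uniformly, there is $b'=(1+o(1))b^2$ such that

$$\sum\nolimits'\Gamma_c\ \ge\ \Big(b-\frac{b'}2\Big)A+(b-b')\lambda\sum\nolimits'v_c\xi_c-\frac{b'\lambda}2\sum\nolimits'\xi_c^2 .$$

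The middle term has mean $o(1)$ and is sub-Gaussian with variance proxy $O(b^2A)$. For fixed $\delta>0$, it therefore deviates by $\delta(bA+nL)$ with probability $e^{-\Omega(nL)}$.

The subtracted term has mean at most $(1+o(1))b^2l^2/(2\beta)$. It is a sum of at most $l^2$ independent variables of sub-exponential norm $O(b^2)$. Also $b^2l^2=O(nL)$, because $b^2\le\min\{1,s^2\}=O(s-\ln(1+s))$. So it deviates by $\delta nL$ with probability $e^{-\Omega(nL)}$.

Note that $b\le2b-b^2\le1$. Use (6) if $l^2>nL^6$, and add the heavy cells through (7) otherwise. For small $\delta$, with probability $1-e^{-\Omega(nL)}$,

$$\Gamma\ \ge\ \Big(1+\frac\epsilon4\Big)(2b-b^2)\frac{sl^2}2-\frac{b^2l^2}{2\beta}-3\delta nL\ \ge\ \Big(1+\frac\epsilon4\Big)\frac{l^2}2\cdot\frac{\beta s^2}{1+\beta s}-3\delta nL .$$

Pass to a subsequence on which $s$ converges in $[0,\infty]$, and set

$$g(\beta)=\Big(1+\frac\epsilon4\Big)\lim\frac{\beta s^2/(1+\beta s)}{s-\ln(1+s)}.$$

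The limit is $2\beta$ if $s\to0$ and $1$ if $s\to\infty$. In every case it integrates to one over $[0,1]$, as required.

**Case 2: $L^{-10}<\lambda<L^{10}$.** Whatever $\lambda_0$ is, the definition of $I^*$ gives

$$\tfrac12N\lambda\,\kappa(\lambda_0)\,(I^*)^2=(1+o(1))nL .$$

Define

$$\nu_j=l^{-2}\sum\nolimits'v_c^j,\qquad G(x)=\sum_{j=1}^{J+1}\frac{x^j}{j!}\nu_{j+1}^2,\qquad g_n(\beta)=\frac{N\,G(\beta\lambda)}{2nL}.$$

If $\rho$ is proportional to $\sum'v_c^2\delta_{v_c}$, then

$$\int_0^1G(\beta\lambda)\,d\beta=\lambda\,(I')^2\,\kappa_J(\lambda,\rho).$$

By (6) and Lemma 1b), we can fix $J$ so that $\int_0^1g_n\ge1+\epsilon/2$ for large $n$.

The polynomials $g_n$ have bounded degree and nonnegative coefficients. Along a subsequence, one of two things happens.

- They converge coefficientwise to a polynomial $g$. Then put $\theta=1$.
- They tend to infinity at every $\beta>0$. Then put $g\equiv2$ and choose $\theta\le1$ with $N\theta G(\mu)/2=2nL$.

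Writing $G=G(\mu)$, in both cases $N\theta G/2=(g(\beta)+o(1))nL$. In particular $\theta G=O(L/n)$.

Define the Charlier polynomials by $\sum_jC_j(k)(\mu x)^j/j!=(1+x)^ke^{-\mu x}$. The generating function shows that $\mathbb EC_j(K_c)=v_c^j$. It also shows that under $\mathrm{Poi}(\mu)$ the $C_j$ are orthogonal, with second moments $j!/\mu^j$. Take

$$\phi(k)=\mathbf 1\{k\le L^{11}\}\ \theta\sum_{j=1}^{J+1}\frac{\mu^j}{j!}\nu_{j+1}C_j(k).$$

Light cells have $\mu r_c=O(L^{10})$, so the cutoff changes expectations by $n^{-\omega(1)}$.

Let $B=\max|\phi|$. The Cauchy–Schwarz inequality and $\mu\nu_2^2\le G$ give

$$B^2\le n^{o(1)}\theta^2G\le\theta\,n^{-1+o(1)},\qquad \theta\nu_2\le n^{-1/2+o(1)}.$$

The total variation distance between $\mathrm{Poi}(\mu r_c)$ and $\mathrm{Poi}(\mu)$ is at most $\mu|v_c|$. Therefore

$$l^{-2}\sum\nolimits'v_c\,\mathbb E\phi(K_c)=\theta G+O(n^{-3}),$$

$$l^{-2}\sum\nolimits'\mathbb E\phi(K_c)^2\le\theta^2G+B^2\mu\sqrt{\nu_2}\le\theta G+n^{-5/4+o(1)}.$$

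Since $B\to0$, it follows that $\mathbb E\Gamma\ge N\theta G/2-o(nL)$.

Finally, $|\Gamma_c|\le\lambda(|v_c|B+B^2)$. The squares of these bounds sum to at most $n^{2+o(1)}(\nu_2B^2+B^4)\le n^{1/2+o(1)}$. By Hoeffding's inequality, $\Gamma\ge\mathbb E\Gamma-n$ with probability $1-e^{-\omega(n)}$.

**Case 3: $\lambda\le L^{-10}$.** Write $t=I^*$. Its definition gives

$$n^{-1/2}\le t=O(L),\qquad \mu e^t=O(L^{-10}),\qquad N\mu\,h(e^t)=(2\beta+o(1))nL.$$

Light cells have $\mu r_c=O(L^3)$. Heavy cells have $r_c\geq4$, and hence $0<\lambda v_c\le4\Delta_c$. Since $\sum_cv_c=0$, this gives $|l^{-2}\sum'v_c|=O(L^2/n)$.

Take $\phi(k)=a\mathbf 1\{k\ge1\}$ with $a=\min\{t,8/\epsilon\}$. Define

$$p(r)=1-e^{-\mu r},\qquad \tilde v_c=\min\Big\{v_c,\frac1{\mu L}\Big\},\qquad f_c=\tilde v_c\,p(r_c)-v_c\,p(1).$$

On light cells, $\Gamma_c\ge\Gamma_c':=\lambda\mathbf 1\{K_c\ge1\}(a\tilde v_c-\Psi(a))$.

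Multiplying the tangent inequality $r\ge e^t(1+\ln r-t)$ by $r$ gives

$$v_c^2\ \ge\ b_c:=e^th(r_c)-h(e^t)+\big(e^t(2-t)-2\big)v_c .$$

The coefficient of $v_c$ here is $O(te^t)$. We claim that, uniformly over light cells,

$$f_c\ge(1-o(1))\mu\max\{b_c,0\}\qquad\text{and}\qquad p(r_c)\tilde v_c^2=O\Big(\frac{f_c}{\mu L}\Big).\tag{8}$$

If $\tilde v_c=v_c$, then $f_c=v_c(p(r_c)-p(1))\ge(1-o(1))\mu v_c^2$ and $p(r_c)\le2/L$, which proves (8). Otherwise $\tilde v_cp(r_c)\ge1/(2\mu L^2)$. Both $v_cp(1)$ and $\mu|b_c|$ are then $O(e^tL^4)=o(1/(\mu L^2))$, and (8) follows again.

Let $\Sigma=\lambda a\sum'f_c$. Summing (8), and using (6) and $e^t-1\le te^t$, we get

$$\Sigma\ \ge\ (1-o(1))N\mu a\big(e^tI'-h(e^t)-o(te^t)\big)\ \ge\ N\mu a\Big(e^t-1+\frac\epsilon3te^t\Big).$$

In particular $N\mu\Psi(a)\le\Sigma$, because $\Psi(a)\le a(e^t-1)$. Also $N\mu at\le\Sigma$. Since $\sum'p(r_c)\le\mu l^2$ and $l^{-2}\sum'v_c=o(t)$,

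$$\mathbb E\sum\nolimits'\Gamma'_c\ge(1-o(1))\Sigma-N\mu\Psi(a).$$

Each $|\Gamma_c'|$ is $O(1/L)$, and by (8) the variances sum to $O(\Sigma/L)$. By Bernstein's inequality, a deviation of $\delta\Sigma$ has probability $e^{-\Omega(L\Sigma)}$. Outside that event, for a small fixed $\delta$,

$$\Gamma\ \ge\ (1-2\delta)\Sigma-N\mu\Psi(a)\ \ge\ N\mu\Big(a(e^t-1)-\Psi(a)+\frac\epsilon4ate^t\Big)\ \ge\ \Big(1+\frac\epsilon2\Big)N\mu\,h(e^t).$$

To check the last step when $a=t$, use $t(e^t-1)-\Psi(t)=h(e^t)\le t^2e^t/2$. When $a=8/\epsilon$, the bracket is at least $2te^t\ge2h(e^t)$.

The last two inequalities are deterministic, and they show that $\Sigma=\Omega(nL)$. So the failure probability is $e^{-\omega(n)}$, and the lemma holds with $g(\beta)=(2+\epsilon)\beta$. ∎

### E. Proof of Theorem 2, Part ii)

Let $Q$ be uniform on $[l]^2$. For a prior on $\mathcal P_l$, put

$$\mathsf D=D\big(\mathbb E[P^{\otimes N}]\,\big\|\,Q^{\otimes N}\big).$$

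Given any value of $\sigma$, the law of the two graphs has divergence $\mathsf D$ from the uniform law. Hence $I(\sigma;\hat\sigma)\le\mathsf D$. If the average error is $p$, listing the wrong vertices and their labels gives $H(\sigma\mid\hat\sigma)\le n\ln2+pnL$. Therefore

$$p\ge1-\frac{\mathsf D}{nL}-o(1).\tag{9}$$

It suffices to find, along a subsequence, priors supported on $\{I(P)\ge(1-\epsilon)I^*\}$ with $\mathsf D\le(1-\epsilon/2+o(1))nL$. Put $I_0=(1-\epsilon/2)I^*$.

**Small alphabets.** Suppose $\lambda_0=\infty$ and $s\to\infty$. A point mass at any $P\in\mathcal P_l$ with $I(P)=I_0$ has $\mathsf D=NI_0=(1-\epsilon/2+o(1))nL$.

**Alphabets with $l>n^2$.** Here $I^*=\ln(l^2/n^3)+O(1)$. Let $k=\lfloor le^{-I_0}\rfloor\ge1$, and draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $[l]$. Let $P$ be the law of $(X,\pi_i(X))$, with $X$ and $i$ independent and uniform. Then $P\in\mathcal P_l$ and $I(P)\ge\ln(l/k)\ge I_0$.

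Append $i$ to each sample, and an independent uniform index to each sample of $Q$. This can only increase the divergence, which we now bound by the chain rule.

A sample whose pair $(X,i)$ has occurred before contributes $\ln l$. This happens with probability at most $N/(kl)$. Otherwise $Y$ is conditionally uniform on at least $l-N_i$ values, where $N_i\le l/2$ counts the earlier samples with index $i$. The contribution is then at most $2N_i/l$, and $\mathbb EN_i\le N/k$. Hence

$$\mathsf D\le\frac{N^2(\ln l+2)}{kl}.\tag{10}$$

For our $k$, this is $O(nL\,e^{-\epsilon I^*/2})=o(nL)$.

**The remaining range.** Here $l\to\infty$. We draw most of the $r_c$ independently and use a border to restore the marginals.

For a random variable $R\ge0$ of mean one, let $\Phi(x)$ be the divergence of the mixed Poisson law $\mathrm{Poi}(xR)$ from $\mathrm{Poi}(x)$. Put $U=R-1$ and $\lambda'=(1+N^{-1/3})\lambda$.

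**Lemma 4.** Suppose $\mathbb Eh(R)=(1+o(1))I_0$ and

$$(\mathbb EU^2)^2=o(l),\qquad \mathbb EU^4=o\big(l^2\min\{1,I_0^2\}\big),\qquad \mathbb EU^2=o(lL/n).\tag{11}$$

Then some prior on $\{P\in\mathcal P_l:I(P)\ge(1-\epsilon)I^*\}$ has $\mathsf D\le(1+o(1))\,l^2\Phi(\lambda')+o(nL)$.

*Proof.* Let $k'=\lceil\epsilon l/10\rceil$ and $k=l-k'$. For $x,y\le k$, let the $v_{xy}$ be independent copies of $U$. Denote their row sums by $a_x$, their column sums by $b_y$ and their total by $z$. Set

$$v_{xy}=-\frac{a_x}{k'}\ \ (x\le k<y),\qquad v_{xy}=-\frac{b_y}{k'}\ \ (y\le k<x),\qquad v_{xy}=\frac z{k'^2}\ \ (x,y>k).$$

All rows and columns now sum to zero.

Apply Markov's inequality to $a_x^4$, $b_y^4$ and $z^2$. It shows that some border entry is below $-1$ with probability $O\big((\mathbb EU^2)^2/l+(\mathbb EU^4+\mathbb EU^2)/l^2\big)=o(1)$. Since $h(R)^2\le U^4$, Chebyshev's inequality shows that the inner cells contribute at least $(1-\epsilon/4)I_0$ to $I(P)$ with probability $1-o(1)$. Let $\mathcal G$ be the event that both requirements are met, and define the prior by conditioning on $\mathcal G$.

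The divergence is nondecreasing in the number of samples. So, at the cost of a factor $1+o(1)$, we may take that number to be $\mathrm{Poi}(l^2\lambda')$. The cell counts are sufficient, and given $P$ they are independent $\mathrm{Poi}(\lambda'r_c)$ variables.

Without conditioning, the inner counts have divergence $k^2\Phi(\lambda')$. Revealing the indicator of $\mathcal G$ raises the average divergence by at most $\ln2$. Given $\mathcal G$, their divergence is therefore at most $(k^2\Phi(\lambda')+\ln2)/\Pr(\mathcal G)$.

By the chain rule, convexity and $h(r)\le(r-1)^2$, the border adds at most

$$\frac{\lambda'}{\Pr(\mathcal G)}\sum_{\text{border}}\mathbb Ev_c^2=O(\lambda l\,\mathbb EU^2)=o(nL).\qquad∎$$

To evaluate $\Phi$, let $K\sim\mathrm{Poi}(xR)$. Its likelihood ratio against $\mathrm{Poi}(x)$ is $f(k)=\mathbb E[R^ke^{-xU}]$. Put $\psi=\mathbb E[R\mid K]=f(K+1)/f(K)$. Termwise differentiation, valid for the laws used below, gives the known Poisson identity (see [18])

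$$\Phi'(x)=\mathbb E[R\ln\psi+1-\psi]=\mathbb Eh(\psi).\tag{12}$$

In all three cases below, $I_0=O(l\sqrt L/n^{3/2})$ and $l^2I_0\to\infty$. So (11) holds whenever $I_0=O(1)$ and both $\mathbb EU^2$ and $\mathbb EU^4$ are $O(I_0)$.

*(a) $\lambda_0=\infty$ and $s=O(1)$.* Let $R$ be Gamma distributed with mean one and variance $1/a=2I_0\to0$. Then $\mathbb EU^4=O(a^{-2})$ and $\mathbb Eh(R)=(1+o(1))I_0$, so Lemma 4 applies.

Here $\psi=(a+K)/(a+x)$ has variance $x/(a(a+x))$, and Jensen's inequality gives $\mathbb E(\psi-1)^4\le\mathbb EU^4$. For every $\delta>0$,

$$h(\psi)\le(\tfrac12+\delta)(\psi-1)^2+C_\delta(\psi-1)^4 .$$

Put $s'=\lambda'/a=(1-\epsilon/2+o(1))s$. Integrating (12) gives

$$\Phi(\lambda')\le(\tfrac12+\delta)\big(s'-\ln(1+s')\big)+O(C_\delta s^2/\lambda).$$

The function $s-\ln(1+s)$ is convex and vanishes at $0$, and $\delta$ is arbitrary. Hence $l^2\Phi(\lambda')\le(1-\epsilon/2+o(1))nL$.

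*(b) $0<\lambda_0<\infty$.* Take $\rho$ as in Lemma 1a), with $\kappa_\infty(\lambda_0,\rho)\le(1+\epsilon/2)\kappa(\lambda_0)$. For each $v$ in its support, let

$$\Pr(U=v)=\frac{I_0\,\rho(\{v\})}{v^2\int q\,d\rho},$$

and let $U=0$ with the remaining probability $1-O(I_0)$. Then $\mathbb EU=0$, $\mathbb Eh(R)=I_0$, and (11) holds.

The likelihood ratio satisfies $f\ge1-O(I_0)$, so $h(f)\le(\frac12+o(1))(f-1)^2$. With $U'$ an independent copy of $U$,

$$\Phi(\lambda')\le\big(\tfrac12+o(1)\big)\big(\mathbb Ee^{\lambda'UU'}-1\big)=\big(\tfrac12+o(1)\big)\lambda^2I_0^2\,\kappa_\infty(\lambda_0,\rho).$$

Hence $l^2\Phi(\lambda')\le\big((1-\epsilon/2)^2(1+\epsilon/2)+o(1)\big)nL$, which is enough.

*(c) $\lambda_0=0$ and $l\le n^2$.* Let $R=e^{I_0}$ with probability $e^{-I_0}$, and $R=0$ otherwise. Then $\mathbb Eh(R)=I_0$.

If $I_0=O(1)$, then (11) holds as noted above. If $I_0\to\infty$, then $e^{I^*}=O(l^2L/n^3)$ and $l\le n^2$ give $e^{I_0}=o(\min\{\sqrt l,\ lL/n\})$. Since $\mathbb EU^2\le e^{I_0}$ and $\mathbb EU^4=O(e^{3I_0})$, (11) holds again.

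The event $K\ge1$ has probability at most $x$, and on it $\psi=e^{I_0}$. Because $\mathbb E\psi=1$, on $K=0$ we have $0\le1-\psi\le x(e^{I_0}-1)/(1-x)$. Also $(e^{I_0}-1)^2\le2e^{I_0}h(e^{I_0})$ and $\lambda e^{I_0}\to0$. So (12) gives $\Phi'(x)\le(1+o(1))\,x\,h(e^{I_0})$ for $x\le\lambda'$.

The function $t\mapsto h(e^t)$ is convex on $[0,\infty)$ and vanishes at $0$. Therefore

$$l^2\Phi(\lambda')\le\Big(1-\frac\epsilon2+o(1)\Big)\frac{N\lambda}2\,h(e^{I^*})=\Big(1-\frac\epsilon2+o(1)\Big)nL .$$

Every sequence of alphabet sizes in Theorem 2 has a subsequence covered by one of these constructions. Along it, (9) shows that every algorithm has worst-case error at least $\epsilon/2-o(1)$. ∎

## References

[1] F. Shirani, S. Garg and E. Erkip, "Typicality matching for pairs of correlated graphs," arXiv:1802.00918, 2018.

[2] F. Shirani, S. Garg and E. Erkip, "On the joint typicality of permutations of sequences of random variables," arXiv:2001.06962, 2020.

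[3] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to correlated graph matching," arXiv:2009.00467, 2020.

[4] D. Cullina and N. Kiyavash, "Exact alignment recovery for correlated Erdős–Rényi graphs," arXiv preprint, 2017.

[5] L. Ganassali, "Sharp threshold for alignment of graph databases with Gaussian weights," *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

[6] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082, 2021.

[7] J. Ding and H. Du, "Matching recovery threshold for correlated random graphs," arXiv:2205.14650, 2022.

[8] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[9] R. K. Raman and L. R. Varshney, "Universal joint image clustering and registration using partition information," arXiv:1701.02776, 2017.

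[10] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under obfuscation and synchronization errors," arXiv:2404.01366, 2024.

[11] R. Wang and J. Hu, "Matching Gaussian databases with unknown geometry: from database alignment to graph alignment," arXiv:2612.35029, 2026.

[12] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] A. Kipnis, "The minimax risk in testing uniformity over large alphabets under missing-ball alternatives," arXiv:2305.18111, 2023.

[14] A. P. Dawid, "Statistical theory: the prequential approach," *J. Roy. Statist. Soc. A*, vol. 147, 1984.

[15] L. Wasserman, A. Ramdas and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[16] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, 1978.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

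[18] R. Atar and T. Weissman, "Mutual information, relative entropy, and estimation in the Poisson channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.
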